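# Limits of Wavelet Bases for Detecting Piecewise-Polynomial Activations over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spanning tree wavelets sparsify and detect piecewise-constant signals on every graph. We ask whether they have an analogue for piecewise polynomials, as Haar wavelets do on the line. We prove that no orthonormal basis can play this role, even a random one tailored to the graph.

We first construct bounded-degree graphs on $n$ vertices that are hard for every basis. Thresholding the largest coefficient needs a signal-to-noise ratio of $n^{1/10-\epsilon}$ for piecewise-linear signals with two knots, and $n^{1/4-\epsilon}$ for piecewise-cubic ones, whereas a scan needs only $\omega(\sqrt{\log n})$. The exponent $1/4$ is sharp, and equals that of a test which ignores the graph.

We then determine, up to logarithms, how many coefficients a knot costs in each minor-closed family of graphs. For every positive degree the answer is $1$, $\sqrt n$ or $n$. Finally, even for piecewise-constant signals, a basis serving two spanning trees needs about $\sqrt n$ coefficients per cut edge in the worst case.

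## 1 Introduction

We study the detection of an activation over a graph from one noisy observation per vertex. When heat, pressure or voltage spreads through a network from a few sources, its steady state is harmonic away from those sources. This is the graph version of a piecewise-linear function.

For piecewise-constant activations, Sharpnack, Krishnamurthy and Singh (2012) gave every graph a Haar-type basis with two guarantees. Each discontinuity costs polylogarithmically many coefficients, and the largest coefficient detects a signal with few discontinuities at a polylogarithmic signal-to-noise ratio (SNR). The classical way to improve a Haar basis is to give it more vanishing moments, so that the same guarantees hold for piecewise polynomials. We show that on general graphs this is impossible.

### 1.1 Contributions

We prove polynomial lower bounds on the SNR that hold for every orthonormal basis and every test based on the magnitudes of the coefficients (Section 2). A randomized basis shows that the exponents are exact for piecewise-cubic signals with two knots (Section 3).

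Turning to sparsity, we show that a good basis for any positive degree yields a short description of the effective resistances of the graph (Section 4). Counting such descriptions gives lower bounds, tight up to logarithms, for planar graphs, for general graphs and for pairs of spanning trees. Together with a construction for small treewidth, this classifies all minor-closed families (Section 5).

### 1.2 Problem Setup

Let $G=(V,E)$ be a known, simple, unweighted, connected graph on $n$ vertices. Write $\nabla$ for its incidence matrix, $\Delta=\nabla^\top\nabla$ for its Laplacian, $\Delta^\dagger$ for the pseudoinverse, and $\delta_v$ for the indicator of a vertex. Following Wang et al. (2016), set
$$D_0=\nabla,\qquad D_1=\Delta,\qquad D_k=D_{k-2}\Delta .$$
A *knot of order $k$* of $x\in\mathbb R^V$ is a nonzero entry of $D_kx$. Signals with few such knots are the piecewise polynomials of degree $k$. We keep $k$ fixed, and implied constants may depend on it.

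We observe $y\sim N(x,\sigma^2I)$ with $\sigma$ known, and test
$$H_0:x=0\qquad\text{against}\qquad H_1:x\in\mathcal X_k=\{x:\|D_kx\|_0\le\rho,\ \|x\|\ge\mu\}.$$
The risk of a test is $R(T)=\mathbb E_0T+\sup_{x\in\mathcal X_k}\mathbb E_x(1-T)$. The expectations include any randomness in the test, so the signal is chosen without seeing that randomness. A test *succeeds* if $R(T)\to0$.

A *basis* is an orthogonal matrix $B$, whose rows are the basis elements. It may be random and may depend on $G,k,\rho,\mu,\sigma$, but it is independent of $y$. We consider two classes of tests.

- A **max test** rejects when $\|By\|_\infty>\tau$, for a threshold $\tau$ independent of $y$.
- A **magnitude test** is any function of $B$ and the vector $(|(By)_j|)_{j\le n}$. Examples are max tests, higher criticism, and tests that pool energy over blocks, scales or subtrees.

Two standard benchmarks apply to every graph. The energy $\|y\|^2$ ignores $G$ and succeeds when $\mu/\sigma=\omega(n^{1/4})$. Also, $\mathcal X_k$ lies in a union of at most $n^{2\rho}$ subspaces of dimension at most $\rho+1$, so scanning over them succeeds when $\mu/\sigma=\omega(\sqrt{\rho\log n})$.

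We measure the number of coefficients per knot by
$$\mathrm{sp}_k(G)=\inf_B\ \sup_x\ \frac{\mathbb E\|Bx\|_0}{1+\|D_kx\|_0},$$
where the infimum is over random bases.

### 1.3 Related Work

For a graph with a spanning tree of maximum degree $d\ge2$, Sharpnack et al. (2012) prove $\mathrm{sp}_0(G)=O(\log d\log n)$. Their max test succeeds for $k=0$ when $\mu/\sigma=\omega(\sqrt{\rho\log d}\,\log n)$. Sharpnack et al. (2013), Padilla et al. (2018) and Fan and Guan (2018) refine detection and estimation for $k=0$. Wavelets with more vanishing moments are known on circulant graphs (Kotzagiannidis and Dragotti, 2016) and on graphs with manifold structure (Elefante et al., 2025). We know of no earlier lower bound for $\mathcal X_k$ that separates all orthonormal bases from the scan.

The closest work is by Kelner et al. (2021), on preconditioning the Lasso. They extend spanning tree wavelets to Gaussian models of small treewidth. On any graph of treewidth $w$ they also design a precision matrix for which every preconditioner needs $\Omega(w^{1/20})$ samples on $O(\log n)$-sparse signals, with larger exponents on particular graphs. Our Proposition 10 is a variant of their positive result and of the multiwavelets of Alpert (1993). Our lower bounds need different arguments, because the unweighted graph dictates the operator and the number of knots is constant.

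Several of our tools have precedents. Lemma 4 is in the spirit of information locking (Hayden et al., 2004). Section 3 uses the idea of the "pretty good measurement" (Hausladen and Wootters, 1994) and an $\ell_1$-representation in the sense of Kelner et al. (2023). Counting zero patterns to exclude sparse algebraic descriptions is standard (Rónyai et al., 2001). Reading the interior of a grid from its boundary parallels the distance-labeling bounds of Gavoille et al. (2004).

## 2 A Lower Bound for Every Basis

**Theorem 1.** *Let $\rho=2$, fix $\epsilon>0$, and choose an entry $\alpha$ of the following table.*

| | max tests | magnitude tests |
|---|---|---|
| $k=1$ | $1/10$ | $1/14$ |
| $k=3$ | $1/4$ | $1/6$ |

*There are graphs with $n\to\infty$, and with degrees bounded in terms of $\epsilon$ alone, on which every test of the chosen class has $R(T)\ge1-o(1)$ whenever $\mu/\sigma\le n^{\alpha-\epsilon}$.*

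On a bounded-degree graph, a signal with two knots of order $1$ or $3$ has $O(1)$ knots of each higher order. So with $\rho=O(1)$, the first row also holds for $k=2$ and the second for all $k\ge3$.

The graph is a resistor network that computes a Hadamard transform. Long paths attached to a few outputs carry nearly all of the signal's energy. This confines many nearly orthogonal signals to a subspace of low dimension, where no basis can align with more than a few of them.

Let $h\ge4$ be a power of two, $L\ge1$, $N=h^L$ and $\eta=1/\log_2h$. Let $H_h$ be the Sylvester Hadamard matrix of order $h$. Let $M_\ell$ be the $L$-fold tensor product with $H_h$ in position $\ell$ and $I_h$ elsewhere. Then $H=M_L\cdots M_1$ is a Hadamard matrix of order $N$. Given a set $S\subseteq[N]$ of size $m$ and an integer $K\ge1$, build $G$ as follows.

1. Take *core* vertices $(\ell,i,e)$ for $0\le\ell\le L$, $i\in[N]$ and $e=\pm1$.
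2. Whenever $M_\ell(j,i)\ne0$, join $(\ell-1,i,e)$ to $(\ell,j,eM_\ell(j,i))$ for both signs $e$.
3. For each $j\in S$ and each sign $e$, hang a path of $K$ new vertices, called a *tail*, from $(L,j,e)$.

The graph has $n=2N(L+1)+2mK$ vertices and degrees at most $2h$. Define unit vectors $a_i=m^{-1/2}(H_{ji})_{j\in S}\in\mathbb R^m$. The next lemma is proved in Appendix A.

**Lemma 2.** *The graph $G$ is connected. For $k\in\{1,3\}$ there are a linear isometry $\Phi:\mathbb R^m\to\mathbb R^V$ and signals $x_1,\dots,x_N$, each with two knots of order $k$, such that $\|x_i-\Phi a_i\|^2\le\zeta$. Here*
$$\zeta=\frac{h^2N^{2+2\eta}}{mK}\quad(k=1),\qquad\qquad \zeta=\frac{24h^2N^{2+2\eta}}{mK^5}+\frac{36}{K^2}\quad(k=3).$$

We choose $S$ using the upper half of the restricted isometry property.

**Lemma 3** (Rudelson and Vershynin, 2008). *There is a universal $C$ such that for every integer $1\le s\le N$, some $S$ with $s\le m\le Cs\log^4N$ satisfies*
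$$\sum_{i\in I}\langle c,a_i\rangle^2\le C\|c\|^2\qquad\text{for all }c\in\mathbb R^m\text{ and all }I\subseteq[N]\text{ with }|I|\le s.$$

**Lemma 4.** *With this $S$, for every orthogonal $B$ we can write $Bx_i=f_i+r_i$, where*
$$\|f_i\|\le1,\qquad\|f_i\|_\infty^2\le\frac Cs,\qquad\frac1N\sum_i\|r_i\|^2\le\frac{2Cm}N+2\zeta .$$

*Proof.* The rows $c_j$ of $B\Phi$ satisfy $\|c_j\|\le1$ and $\sum_j\|c_j\|^2=m$. For each $j$, let $I_j$ contain the $s$ indices $i$ with the largest $|\langle c_j,a_i\rangle|$. By Lemma 3 their squares sum to at most $C\|c_j\|^2$. Hence $\langle c_j,a_i\rangle^2\le C/s$ for $i\notin I_j$.

Obtain $f_i$ from the unit vector $B\Phi a_i$ by zeroing each coordinate $j$ with $i\in I_j$. The energy removed, summed over $i$, is at most $C\sum_j\|c_j\|^2=Cm$. Let $r_i$ be the removed part plus $B(x_i-\Phi a_i)$. ∎

*Proof of Theorem 1.* Take $\sigma=1$, and fix $h$ with $\eta\le\min(\epsilon/2,1/8)$. Let $\lambda\to\infty$ through the powers of $h$, and set the parameters as follows.

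| case | $N$ | $s$ | $K$ | $\nu$ |
|---|---|---|---|---|
| $k=1$, max | $\lambda^2$ | $\lambda$ | $\lambda^4$ | $5$ |
| $k=1$, magnitude | $\lambda^3$ | $\lambda^2$ | $\lambda^5$ | $7$ |
| $k=3$, max | $\lambda^2$ | $\lambda$ | $\lambda$ | $2$ |
| $k=3$, magnitude | $\lambda^3$ | $\lambda^2$ | $\lambda$ | $3$ |

In every case $\alpha=1/(2\nu)$ and
$$n=\lambda^{\nu+o(1)},\qquad m/N=\lambda^{-1+o(1)},\qquad\zeta=O(\lambda^{-1+6\eta}).$$
Since $\nu\ge2$, the assumption on $\mu$ gives $\mu^2\le\lambda^{1-4\epsilon+o(1)}\le\lambda^{1-7\eta}$ for large $\lambda$. Eventually $\|x_i\|\ge1/2$, so $2\mu x_i\in\mathcal X_k$.

Condition on the basis and on any other randomness in the test. It is enough to show, uniformly in these, that the rejection probability under $2\mu x_i$, averaged over $i$, exceeds that under $H_0$ by $o(1)$.

The total variation distance between $N(\theta,I)$ and $N(\theta',I)$ is at most $\|\theta-\theta'\|$. By Lemma 4, we may therefore replace the mean of $By$ by $\theta=2\mu f_i$ at an average cost of at most
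$$2\mu\sqrt{2Cm/N+2\zeta}=o(1).$$

*Max tests.* Let $Z\sim N(0,I_n)$ and $q(t)=\mathbb P(|Z_1|>t)$, and let $\varphi$ be the standard normal density. The density of $\|Z\|_\infty$ is $2n\varphi(t)(1-q(t))^{n-1}$. It is at most $t+1$, because $2\varphi(t)\le(t+1)q(t)$ and $nq(1-q)^{n-1}\le1$. It is also at most $1$ for $t\ge\sqrt{2\log n}$.

Adding $\theta$ moves $\|Z\|_\infty$ by at most $\|\theta\|_\infty$. For any threshold, the rejection probability thus changes by at most
$$(1+\sqrt{2\log n})\,\|\theta\|_\infty=O\Big(\mu\sqrt{(\log n)/s}\Big).$$
This is $o(1)$, since $s=\lambda$.

*Magnitude tests.* The rejection probability is unchanged if the coordinates of $\theta$ receive independent random signs. The chi-squared divergence of the resulting mixture from $N(0,I)$ is
$$\prod_j\cosh(\theta_j^2)-1\le\exp\Big(\tfrac12\|\theta\|_\infty^2\|\theta\|^2\Big)-1\le\exp(8C\mu^4/s)-1.$$
This is $o(1)$, since $s=\lambda^2$. Hence the total variation distance is $o(1)$ as well. ∎

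The same construction rules out approximate compression.

**Corollary 5.** *For each $\epsilon>0$ there are bounded-degree graphs with the following property. For every random basis, some piecewise-linear signal with two knots has, in expectation, only an $o(1)$ fraction of its energy in its $n^{1/2-\epsilon}$ largest coefficients.*

*Proof.* Take $\eta\le\epsilon/2$, $s=\lceil N^{1-\eta}\rceil$ and $K=\lceil N^{1+4\eta}\rceil$. Then $\zeta\to0$, $m/N\to0$ and $n=N^{2+3\eta+o(1)}$, so $q=n^{1/2-\epsilon}=o(s)$. By Lemma 4, any $q$ coefficients of $x_i$ carry energy at most $2Cq/s+2\|r_i\|^2$. The average of this bound over $i$ tends to zero for every $B$, uniformly, while $\|x_i\|\to1$. ∎

## 3 A Matching Randomized Basis

The second row of Theorem 1 cannot be improved.

**Theorem 6.** *Let $k$ be odd and $\rho=2$. On any sequence of connected graphs with $n\to\infty$:*

1. *some max test succeeds if $\mu/\sigma\ge n^{1/4}\log^3n$;*
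2. *some magnitude test succeeds if $\mu/\sigma\ge n^{1/6}\log^3n$.*

The basis is built in three steps. We first find $O(n)$ unit vectors that generate all two-knot signals with small coefficients. We then split off a low-dimensional subspace containing the directions shared by many of these vectors. Outside that subspace, we scale the vectors down and complete them at random to an orthonormal system. Appendix B gives the proof.

## 4 Sparsity and Effective Resistance

A basis that sparsifies piecewise polynomials of positive degree must sparsify both a localized current and the potential that it induces. Orthogonal maps preserve the inner products between the two, and these inner products encode effective resistances.

Define the *cost* of a $p\times p$ matrix $M$ as the least total number of nonzero entries of $U$ and $W$ in a factorization $M=U^\top W$, of any inner dimension. For a connected graph $G_0$ with terminals $0,1,\dots,p$ and effective resistances $r_{ij}$, let
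$$\Gamma_{ij}=\tfrac12(r_{0i}+r_{0j}-r_{ij})=(\delta_i-\delta_0)^\top\Delta^\dagger(\delta_j-\delta_0),\qquad1\le i,j\le p .$$
Equivalently, delete row and column $0$ from the Laplacian, invert, and restrict to the terminals. Put $\Gamma_*=(k+1)(I+\mathbf 1\mathbf 1^\top)$.

**Lemma 7.** *Let $k\ge1$, and form $G$ by hanging a path of $k+1$ edges from each terminal of $G_0$. Then*
$$\mathrm{cost}(\Gamma+\Gamma_*)\le2p(2k+3)\,\mathrm{sp}_k(G).$$

*Proof.* Let $t_i$ be the free end of the $i$th path. In $G$, set $u_i=\delta_{t_i}-\delta_{t_0}$ and $w_i=\Delta^\dagger u_i$. Resistances add in series, so $\langle u_i,w_j\rangle=(\Gamma+\Gamma_*)_{ij}$.

For $l\le k$, the vector $D_l\delta_{t_i}$ is supported on the $i$th path and has at most $l+1$ nonzero entries. Also $D_1w_i=u_i$, and $D_kw_i=D_{k-2}u_i$ for $k\ge2$. Thus each of these $2p$ signals has at most $2k+2$ knots.

Since $\langle u_i,w_j\rangle=\langle Bu_i,Bw_j\rangle$, the cost is at most $\sum_i(\|Bu_i\|_0+\|Bw_i\|_0)$ for every $B$. Take expectations and then the infimum. ∎

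Only the identity $B^\top B=I$ was used. The sparsity lower bounds below therefore also hold for Parseval frames of any size.

If $\mathrm{cost}(M)\le z$, we may assume that both factors have $z$ rows. Their nonzero entries then lie in one of $\binom{2pz}{z}\le(2ep)^z$ sets of $z$ positions, which we call *layouts*. For a fixed layout, the entries of $M$ are quadratic polynomials in $z$ real variables. We count the possibilities with the following result.

**Lemma 8** (Basu, Pollack and Roy, 2005). *Let $Z\subseteq\mathbb R^a$ be a real algebraic set of dimension at most $z$, defined by polynomials of degree at most $d$. The number of sign vectors that $b$ polynomials of degree at most $d$ realize on $Z$ is at most*
$$\sum_{j\le z}\binom bj4^j\,d(2d-1)^{a-1}\le(4b+1)^z(2d)^a .$$

## 5 Specific Graph Models

**Theorem 9.** *Fix $k\ge1$ and a minor-closed family $\mathcal F$. Let $\mathrm{sp}_k(\mathcal F,n)$ be the maximum of $\mathrm{sp}_k(G)$ over connected $G\in\mathcal F$ with at most $n$ vertices.*

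1. *If $\mathcal F$ omits some planar graph, then $\mathrm{sp}_k(\mathcal F,n)=O(\log n)$.*
2. *If $\mathcal F$ contains all planar graphs but not all graphs, then $\mathrm{sp}_k(\mathcal F,n)$ is $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log n)$.*
3. *If $\mathcal F$ contains all graphs, then $\mathrm{sp}_k(\mathcal F,n)$ is $\Omega(n/\log n)$ and at most $n$.*

The treewidth is $O(1)$ in the first case (Robertson and Seymour, 1986) and $O(\sqrt n)$ in the second (Alon, Seymour and Thomas, 1990). So the theorem follows from Propositions 10–12.

### 5.1 Graphs of Small Treewidth

When a region has few outside neighbors, the signals with no knots in it restrict to a low-dimensional space. Wavelets orthogonal to these spaces give the following bound, proved in Appendix C.

**Proposition 10.** *If $G$ has treewidth $w\ge1$, then $\mathrm{sp}_k(G)=O(w\log n)$, and a deterministic basis attains this bound.*

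### 5.2 Planar Graphs

The $\Theta(q^2)$ resistors of a $q\times q$ grid can be recovered from its $4q$ boundary terminals. By Lemma 7, the coefficients of $O(q)$ signals must then describe all of them. Appendix C carries out this argument for unweighted graphs.

**Proposition 11.** *For $k\ge1$ and all large $q$, there is a planar graph of maximum degree $4$ with $O(q^2\log q)$ vertices and $\mathrm{sp}_k(G)=\Omega(q)$.*

### 5.3 Dense Graphs

On general graphs, the best basis may save only a logarithmic factor over listing every value of the signal.

**Proposition 12.** *For $k\ge1$ and all large $p$, there is a graph with $(k+2)(p+1)$ vertices and $\mathrm{sp}_k(G)=\Omega(p/\log p)$.*

*Proof.* Consider the $2^{\binom p2}$ graphs $G_0$ on $\{0,\dots,p\}$ in which $0$ is adjacent to every other vertex, and make all vertices terminals. Let $z$ be the largest cost of $\Gamma+\Gamma_*$ among them.

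Here $\Gamma^{-1}$ is the Laplacian with row and column $0$ deleted. So $ij$ is an edge exactly when the $(i,j)$ cofactor of $\Gamma=U^\top W-\Gamma_*$ is nonzero. In a fixed layout, these cofactors have degree at most $2p$. Lemma 8 with $Z=\mathbb R^z$ gives
$$2^{\binom p2}\le(2ep)^z(4p^2+1)^z(4p)^z .$$
Hence $z=\Omega(p^2/\log p)$, and Lemma 7 completes the proof. ∎

### 5.4 Pairs of Spanning Trees

The same counting limits the piecewise-constant guarantee itself. For trees $T,T'$ on the same $n$ vertices, define $\mathrm{sp}(T,T')$ like $\mathrm{sp}_0$, but with denominator $1+\min(\|\nabla_Tx\|_0,\|\nabla_{T'}x\|_0)$.

**Theorem 13.** *Every pair of trees has $\mathrm{sp}(T,T')=O(\sqrt n\log n)$. For $n=p^2$, some pair of paths has $\mathrm{sp}(T,T')=\Omega(\sqrt n/\log n)$.*

*Proof.* For the upper bound we build a path with few crossings, in the manner of Chazelle and Welzl (1989). Order each tree by depth-first search. Rooted subtrees become intervals, so a signal with $\rho$ cut edges is a constant plus a combination of $2\rho$ indicators of prefixes.

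Split the first order into at most $\lceil\sqrt n\rceil$ consecutive blocks of size at most $\lceil\sqrt n\rceil$. Sort each block by the second order, and concatenate the blocks into a path. A prefix of the first order splits at most one block. A prefix of the second order meets each block in an initial segment. Either kind therefore cuts $O(\sqrt n)$ edges of the path, and the spanning tree wavelets of that path give the bound.

For the lower bound, let $V=[p]^2$ and $M\in\{0,1\}^{p\times p}$. Put $R_i=\{i\}\times[p]$ and $C_j=\{(i,j):M_{ij}=1\}$. Choose one path in which each $R_i$ is an interval and another in which each $C_j$ is. Since $M_{ij}=\langle\mathbf 1_{R_i},\mathbf 1_{C_j}\rangle$, the argument of Lemma 7 gives $\mathrm{cost}(M)\le6p\,\mathrm{sp}(T,T')$.

If every such $M$ has cost at most $z$, then Lemma 8 gives $2^{p^2}\le(2ep)^z(4p^2+1)^z4^z$. Hence $z=\Omega(p^2/\log p)$. ∎

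## 6 Discussion

Degree zero is the only degree at which every graph has a basis with polylogarithmic guarantees for sparsity or detection. At every positive degree, both guarantees fail by a power of $n$, even on bounded-degree graphs. From degree three onward, no max test improves on the exponent of the energy test in the worst case. These limits concern bases: with a constant number of knots, the scan runs in polynomial time.

Three questions remain open. For $k=1$ and two knots, we have only placed the exponent for max tests in $[1/10,1/4]$ and that for magnitude tests in $[1/14,1/6]$. Theorem 6 treats two knots, and the exponents may be larger with more. Finally, our planar examples are irregular, and we do not know $\mathrm{sp}_1$ for the ordinary square lattice.

## A Proofs for Section 2

### A.1 Proof of Lemma 2

The core is a double cover of the radix-$h$ butterfly, which is connected. The submatrix $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ of $H_h$ gives a four-cycle whose lift changes the sign $e$. So the core is connected, and therefore so is $G$.

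Call a function *odd* if it is negated by the automorphism $e\mapsto-e$. Odd functions have mean zero and are preserved by $\Delta$, so $\Delta$ is invertible on them. We identify an odd function with its values on the side $e=+1$. This rescales all norms by the same factor.

**The core.** Let $\Delta_0$ be the Laplacian of the core alone, acting on odd functions $f=(f_0,\dots,f_L)$ with $f_\ell\in\mathbb R^N$. Then
$$(\Delta_0f)_\ell=d_\ell f_\ell-M_\ell f_{\ell-1}-M_{\ell+1}^\top f_{\ell+1},$$
where out-of-range terms are omitted, $d_0=d_L=h$, and $d_\ell=2h$ otherwise.

Make the orthogonal substitution $f_\ell=h^{-\ell/2}M_\ell\cdots M_1g_\ell$. It turns $\Delta_0$ into $J\otimes I_N$, where $J$ is tridiagonal with diagonal $(d_\ell)$ and off-diagonal entries $-\sqrt h$.

Diagonal dominance gives $J\succeq(h-\sqrt h)I\succeq I$, so $\|\Delta_0^{-1}\|\le1$. Since $J$ is positive definite with nonpositive off-diagonal entries, $J^{-1}$ is entrywise nonnegative. Put $\gamma=(J^{-1})_{L0}$ and $\gamma'=(J^{-2})_{L0}\ge0$. By the cofactor formula and Hadamard's inequality,
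$$\gamma=\frac{h^{L/2}}{\det J}\ge\frac{h^{L/2}}{2^Lh^{L+1}}=\frac{N^{-1/2-\eta}}h.\tag{1}$$

Let $\beta_i$ be the odd function $\delta_{(0,i,+1)}-\delta_{(0,i,-1)}$. At $(L,j)$, the functions $\Delta_0^{-1}\beta_i$ and $\Delta_0^{-2}\beta_i$ equal $\gamma H_{ji}/\sqrt N$ and $\gamma'H_{ji}/\sqrt N$ respectively. Both have norm at most $1$.

**The tails.** Let $g$ be odd, with core part $g_c$ and value $g_j(t)$ at distance $t$ along tail $j$. Summing the equations $\Delta f=g$ inward from the end of each tail shows that the odd solution is
$$f_c=\Delta_0^{-1}\Big(g_c+\sum_{j\in S}\sum_{t=1}^Kg_j(t)\,\delta_{(L,j)}\Big),\qquad f_j(t)=f_c(L,j)+\sum_{t'=1}^t\sum_{t''=t'}^Kg_j(t'').\tag{2}$$

Consider a function that vanishes on the core and has tail values $\psi(t)H_{ji}/\sqrt N$, for a fixed profile $\psi\in\mathbb R^K$. It equals $\Lambda\Phi a_i$, where $\Lambda^2=m\|\psi\|^2/N$ and $\Phi$ sends the $j$th coordinate vector to the normalized profile on tail $j$. The tails are disjoint, so $\Phi$ is an isometry.

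**Order one.** By (2), $\Delta^\dagger\beta_i$ has core part $\Delta_0^{-1}\beta_i$ and constant tail profile $\psi=\gamma$. Thus $\Lambda^2=mK\gamma^2/N$. The signal $x_i=\Delta^\dagger\beta_i/\Lambda$ has two knots of order one, and $\|x_i-\Phi a_i\|^2\le N/(mK\gamma^2)$. Now apply (1).

**Order three.** Apply (2) again with $g=\Delta^\dagger\beta_i$. The core part of $(\Delta^\dagger)^2\beta_i$ is $\Delta_0^{-2}\beta_i+v$, where $\|v\|^2\le mK^2\gamma^2/N$. Its tail values are
$$\psi(t)\frac{H_{ji}}{\sqrt N}+v(L,j),\qquad\psi(t)=\gamma'+\gamma\,\frac{t(2K+1-t)}2\ge\frac{\gamma Kt}2 .$$
Hence $\Lambda^2\ge m\gamma^2K^5/(12N)$. After subtracting $\Lambda\Phi a_i$, the squared norm that remains is at most
$$2+2\|v\|^2+K\|v\|^2\le2+3K\|v\|^2.$$
So $x_i=(\Delta^\dagger)^2\beta_i/\Lambda$ has two knots of order three, and
$$\|x_i-\Phi a_i\|^2\le\frac{24N}{m\gamma^2K^5}+\frac{36}{K^2}.$$
Again apply (1). Dividing $x_i$ and $\Phi$ by $\sqrt2$ converts both cases to the norm on all of $V$. ∎

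## B Proofs for Section 3

### B.1 Proof of Theorem 6

Take $\sigma=1$. Let $\lambda=n^{1/2}$ for the max test and $\lambda=n^{1/3}$ for the magnitude test.

**A small generating set.** Put $F(u)=(\Delta^\dagger)^{(k+1)/2}\delta_u$. The entries of $D_kx$ sum to zero, so a signal with at most two knots is a constant plus a multiple of some $F(u)-F(v)$.

Every $n$-point metric has a graph with at most $n\lceil n^{1/q}\rceil$ edges whose path metric stretches distances by at most $2q-1$ (Althöfer et al., 1993). Apply this to the points $F(u)$ with $q=\lceil\log_2n\rceil$. Let $\mathcal A$ consist of the unit vectors along the edges, so that $|\mathcal A|\le2n$. Summing along a shortest path writes any two-knot signal $x$ of unit norm as
$$x=c_0\mathbf 1+\sum_{a\in\mathcal A}c_aa,\qquad\sum_a|c_a|\le2q .$$

**Shared directions.** Let $\mathcal U$ be spanned by $\mathbf 1$ and the eigenvectors of $\sum_aaa^\top$ with eigenvalue above $\lambda$. Then $\dim\mathcal U\le1+2n/\lambda$. If $P$ projects onto $\mathcal U^\perp$, then $\sum_a(Pa)(Pa)^\top\preceq\lambda I$.

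Since $\|Px\|^2=\sum_ac_a\langle Pa,x\rangle$, at least one of the following holds:

- (i) $\|(I-P)x\|^2\ge1/2$;
- (ii) $|\langle Pa^*,x\rangle|\ge1/(4q)$ for some $a^*\in\mathcal A$.

**Random completion.** Identify $\mathcal U^\perp$ with $\mathbb R^d$, where $d\ge n/2$ for large $n$, and put $p=\lfloor d/2\rfloor$. Divide $\mathcal A$ into $p$ groups of size at most $10$. Let $g_a$ be independent and uniform on $[-1,1]$. Define the $p\times d$ matrix $A$ by its rows
$$A_j=(10\lambda)^{-1/2}\sum_{a\in\text{group }j}g_aPa .$$
Cauchy–Schwarz within each group gives $\|A\|\le1$.

Let $O_1$ and $O_2$ be the first and second blocks of $p$ rows of an independent, uniformly random orthogonal $d\times d$ matrix. Set
$$Q=AO_1^\top O_1+(I-AO_1^\top O_1A^\top)^{1/2}O_2 .$$
Since $O_1O_2^\top=0$, we have $QQ^\top=I$. Complete the rows of $Q$ to an orthonormal basis of $\mathcal U^\perp$, and add an orthonormal basis of $\mathcal U$. This is $B$, and its construction does not involve $x$.

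Suppose (ii) holds, and let $j$ be the group containing $a^*$. Conditioning on every $g_a$ except $g_{a^*}$ shows that, with probability at least $1-1/\log n$,
$$|\langle A_j,Px\rangle|\ge\frac1{4q\sqrt{10\lambda}\,\log n}.$$
We can write
$$(QPx)_j=\langle O_1A_j,O_1Px\rangle+\langle w,O_2Px\rangle,$$
where $\|w\|\le1$ and $w$ is determined by $A$ and $O_1$.

For a unit vector $z$, the variable $\|O_1z\|^2$ has a beta distribution with mean $p/d$ and variance $O(1/d)$. By polarization, given $A$, the first term has mean $(p/d)\langle A_j,Px\rangle$ and variance $O(1/n)$. Given $A$ and $O_1$, the second term has second moment at most $1/(d-p)$. Since $\lambda\le\sqrt n$, Chebyshev's inequality yields
$$\|Bx\|_\infty=\Omega\big(\lambda^{-1/2}\log^{-2}n\big)\tag{3}$$
with probability $1-o(1)$, uniformly in $x$.

**The tests.** Use $\tau=2\sqrt{\log n}$, for which the false alarm probability tends to zero.

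If $\lambda=n^{1/2}$, case (i) gives $\|Bx\|_\infty\ge(2\dim\mathcal U)^{-1/2}$, so (3) holds in both cases. A signal of norm at least $n^{1/4}\log^3n$ then has a coefficient of size $\Omega(\log n)$ with probability $1-o(1)$, and the max test succeeds.

If $\lambda=n^{1/3}$, also reject when the squared coefficients belonging to $\mathcal U$ sum to more than $\dim\mathcal U+n^{1/3}\log n$. This is a magnitude test. Under $H_0$ the sum has mean $\dim\mathcal U$ and variance $O(n^{2/3})$, so false alarms still vanish.

In case (i), the sum is noncentral chi-squared with noncentrality at least $\mu^2/2\ge n^{1/3}(\log^6n)/2$. By Chebyshev's inequality it exceeds the threshold with probability $1-o(1)$. In case (ii), (3) again gives a coefficient of size $\Omega(\log n)$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 10

A graph of treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3w+3$ (Bodlaender, 1988). For a node $t$, let $Y_t$ be the set of vertices whose highest bag is at $t$. Let $A_t$ be the union of $Y_{t'}$ over the subtree rooted at $t$. The set $\partial A_t$ of outside neighbors of $A_t$ lies in the bag at $t$.

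Put $j=\lfloor k/2\rfloor+1$ and
$$\mathcal H_t=\{x|_{A_t}:\Delta^jx=0\text{ on }A_t\}.$$
If $A_t=V$, this is the space of constants. Otherwise, uniqueness for the Dirichlet problem says that $f|_{A_t}$ is determined linearly by $(\Delta f)|_{A_t}$ and $f|_{\partial A_t}$. Applying this to $\Delta^{j-1}x,\dots,\Delta x,x$ in turn gives $\dim\mathcal H_t\le j(3w+3)$.

Extending functions by zero, we have
$$\mathcal H_t\subseteq\mathbb R^{Y_t}\oplus\bigoplus_{t'\text{ child of }t}\mathcal H_{t'}.$$
Let $\mathcal W_t$ be the orthogonal complement of $\mathcal H_t$ in the right-hand side. Its dimension is $O(w)$. By induction from the leaves, $\mathbb R^V$ is the orthogonal sum of the constants and all the $\mathcal W_t$. Take an orthonormal basis of each summand.

A knot sits at a vertex or on an edge. If no knot of $x$ touches $A_t$, then $\Delta^jx=0$ on $A_t$, and so $x\perp\mathcal W_t$. Each knot touches $O(\log n)$ of the sets $A_t$. Hence $\|Bx\|_0\le1+O(w\log n)\|D_kx\|_0$. ∎

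### C.2 Proof of Proposition 11

Take the $q\times q$ grid and attach a pendant terminal at both ends of every row and column. This network has $4q$ terminals, $q^2+4q$ vertices and $m=2q(q+1)$ edges. Curtis and Morrow (1990) prove that positive conductances on its edges are uniquely determined by the Schur complement of the Laplacian onto the terminals.

That Schur complement is symmetric with zero row sums, and deleting its row and column $0$ leaves $\Gamma^{-1}$. So $\Gamma$ determines the conductances.

**Unweighted resistors.** Start with a path of two edges, and call its endpoints the poles. Repeat the following step $\ell=\lceil10\log_2q\rceil$ times.

1. Join the two poles by an edge.
2. Hang one edge from the first pole, and a path of one or two edges from the second.
3. Take the two free ends as the new poles.

A step changes the resistance $r$ to $b+r/(1+r)$, where $b\in\{2,3\}$. The integer and fractional parts of the new value recover $b$ and $r$. We thus obtain a set $\mathcal R\subset(2,4)$ of $2^\ell\ge q^{10}$ distinct resistances.

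Each is realized by a simple planar graph with $O(\log q)$ vertices and degrees at most $3$, whose poles have degree one and lie on the outer face. Replace each edge of the network by one of these graphs. This gives $|\mathcal R|^m$ choices of a planar graph $G_0$ with maximum degree $4$ and $O(q^2\log q)$ vertices. Each has the same $\Gamma$ as the corresponding weighted network.

**Counting.** Suppose that $\mathrm{cost}(\Gamma+\Gamma_*)\le z:=m/2$ for every choice. Fix a layout. Introduce a real variable $\xi_e$ for each network edge, and give that edge conductance $c_e=\frac14+\xi_e^2$. This parametrization covers every conductance $1/r$ with $r\in\mathcal R$. Let
$$Z=\{(\xi,U,W):\ U^\top W=\Gamma(c)+\Gamma_*\}\subseteq\mathbb R^{m+z},$$
where $U$ and $W$ range over matrices with the fixed layout.

The Laplacian with row and column $0$ deleted has positive determinant for every real $\xi$. Multiplying the equations by this determinant shows that $Z$ is defined by polynomials of degree at most $12q^2$. Since $\Gamma$ determines $c$, the projection of $Z$ onto $(U,W)\in\mathbb R^z$ has finite fibers. Hence $\dim Z\le z$.

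Different choices of resistances give different sign vectors to the $m|\mathcal R|$ polynomials $c_e-1/r$. Apply Lemma 8 and sum over the at most $(8eq)^z$ layouts:
$$|\mathcal R|^m\le(8eq)^{m/2}\,(5m|\mathcal R|)^{m/2}\,(24q^2)^{3m/2}.$$
This rearranges to $|\mathcal R|=O(q^9)$, which contradicts $|\mathcal R|\ge q^{10}$ for large $q$.

Some $G_0$ therefore has $\mathrm{cost}(\Gamma+\Gamma_*)>q^2$. Adding the paths of Lemma 7 preserves planarity, the degree bound and the order of the vertex count, and gives
$$\mathrm{sp}_k(G)\ge\frac{q}{8(2k+3)}.\qquad∎$$
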